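\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,dsfont,mathrsfs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fp}{\mathcal{F}_p}
\newcommand{\PX}{\mathscr{P}(X)}
\newcommand{\Tpi}{\mathcal{T}^{\pi}}
\newcommand{\Nl}{N_{\mathrm{lev}}}
\newcommand{\Ns}{N_{\mathrm{sort}}}
\newcommand{\Nf}{N_{\mathrm{free}}}
\DeclareMathOperator{\dist}{dist}

\title{Sorting Chooses the Quantile Levels:\\ the Cramér Projection with Fixed Unequal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
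Quantile based distributional reinforcement learning represents a return distribution by $N$ movable atoms whose weights are fixed in advance. The Cramér loss is computed by sorting, so it does not prescribe the order of the atoms. With equal weights this freedom is only a symmetry. We ask what it is worth with unequal weights, where the order selects the quantile levels.
First, for every compact set of returns, we determine up to absolute constants how many fixed weights are needed to approximate all distributions on that set: as many as the metric entropy of these distributions. Fixed weights thus attain every polynomial minimax rate of learned weights. For goal-reaching tasks with discount $\gamma$, the optimal error is $\exp(-(1+o(1))\sqrt{N\ln(1/\gamma)})$, against $\Theta(1/N)$ for the best fixed quantile levels.
Second, for finite and goal-reaching supports, one sweep of local coordinate descent on the Cramér loss attains the optimal rates with a constant factor more atoms.
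Third, the projected Bellman operator has a fixed point in every finite Markov decision process if and only if the weights are equal. Its iterates nevertheless inherit the improved rates.
\end{abstract}

\section{INTRODUCTION}

Distributional Reinforcement Learning (DRL) estimates the law of the return, and so it needs a finite representation of probability distributions. Most representations are staircases. C51 \citep{c51} fixes the locations of the steps and learns their heights. QR-DQN \citep{qrdqn} fixes a grid of quantile levels and learns the locations. FQF \citep{fqf} learns the levels as well, using a second network. Learned levels can be far more accurate: a fixed grid of $N$ steps makes an error of order at least $1/N$ even on some distributions with two atoms.

The Quantile Regression (QR) loss ties each output of the network to one level. \citet{lb} showed that, on ordered outputs with equal weights, it has the same gradient as the squared Cramér distance up to a factor. They also gave a sorting algorithm for the Cramér loss and observed that it leaves the order of the outputs free. Their projection theorem is stated for arbitrary fixed weights, and they remark that all orders give minimizers.

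This is true for equal weights, the case used in their algorithm and experiments. For unequal weights it fails, because the quantile levels are the partial sums of the weights and depend on the order. A network that outputs only locations can then choose its levels, separately at each state, by permuting its outputs. This leads to our question: \emph{how much of the benefit of learned quantile levels can be had from one fixed weight vector and sorting?} Table~\ref{tab:rates} gives the answer in three cases.

Approximation with prescribed weights has been studied outside DRL. \citet{xb} characterize best Wasserstein approximations on the line for weights in a given order, and analyze rates for equal weights. \citet{ehler} construct cubature formulas with prescribed weights comparable to $1/N$. For energy distances, which include the Cramér distance, \citet{colasanto} obtain sharp rates for equal weights and an Ahlfors regular target of dimension $\beta$. Their rate for the Cramér kernel is $N^{-(1+\beta)/(2\beta)}$, but their upper bound does not cover Cantor subsets of the line. We obtain this rate for all distributions on such a set with a single weight vector, which equal weights cannot do.

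The closest result that we know is combinatorial. \citet{jc} find the smallest partition of an integer whose parts can be grouped into every partition with $K$ parts, by repeatedly taking a fraction $1/K$ of what remains. Geometric splitting of masses also appears in minimum entropy coupling \citep{li}. The upper bound in the first row of Table~\ref{tab:rates} is the continuous form of the construction of \citeauthor{jc}. General supports need two further ingredients. Different levels must be reached with different precisions by the same order, and the lower bound must allow an approximation that misses some levels badly.

After the background of Section~\ref{sec:background}, Section~\ref{sec:orders} gives a condition under which a weight vector can reach prescribed levels with prescribed precisions.
Section~\ref{sec:rates} proves the main result, matching bounds on the number of atoms for every compact support.
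Section~\ref{sec:algorithm} shows that good orders can be found by descent on the Cramér loss.
Section~\ref{sec:bellman} characterizes the weights for which the projected Bellman operator always has a fixed point, and Section~\ref{sec:discussion} discusses what remains open.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Possible returns & Fixed levels & Fixed weights, free order & Free weights\\
\midrule
$K\ge2$ values & $\Theta(1/\eps)$ & $\sim \ln(1/\eps)\big/\ln\frac{K}{K-1}$ & $\le K$\\[2pt]
$\{0,1,\gamma,\gamma^2,\dots\}$ & $\Theta(1/\eps)$ & $\sim \ln^2(1/\eps)\big/\ln(1/\gamma)$ & $\Theta(\ln(1/\eps))$\\[2pt]
Cantor set of dimension $\beta$ & $\Theta(1/\eps)$ & $\Theta(\eps^{-2\beta/(1+\beta)})$ & $\Theta(\eps^{-2\beta/(1+\beta)})$\\
\bottomrule
\end{tabular}
\caption{{\bf Number of atoms needed for worst-case Cramér error $\eps\to0$.} See Corollary~\ref{cor:examples}.}
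\label{tab:rates}
\end{table}

\section{BACKGROUND}
\label{sec:background}

\subsection{Distributional reinforcement learning}

All distributions have compact support and are identified with their cumulative distribution functions (CDFs). We write $F^{-1}(\tau)\equiv\inf\{z:F(z)\ge\tau\}$. The \emph{Cramér distance} is
\[
\ell_2(F,G)\equiv\Big(\int_\R (F(z)-G(z))^2\,dz\Big)^{1/2},
\]
and its square is the \emph{Cramér loss}. The $L^1$ distance between CDFs is the 1-Wasserstein distance.

We consider a Markov Decision Process (MDP) with finitely many states, actions and reward values, a discount $\gamma\in(0,1)$ and a policy $\pi$. Terminal states have return $0$. For a collection $\eta$ of distributions indexed by states and actions, $(\Tpi\eta)(s,a)$ is the law of $r+\gamma Z$, where $(r,s',a')$ is a random transition from $(s,a)$ and, given the transition, $Z\sim\eta(s',a')$. The return distributions $\eta_\pi$ are the fixed point of $\Tpi$. Let $\bar\ell_2$ be the maximum of $\ell_2$ over states and actions. By \citet[proof of Proposition 2]{rowland},
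\begin{equation}
\label{eq:contraction}
\bar\ell_2(\Tpi\eta,\Tpi\eta')\le\sqrt\gamma\,\bar\ell_2(\eta,\eta').
\end{equation}

\subsection{Three staircase representations}

A \emph{weight vector} is $p=(p_1,\dots,p_N)$ with $p_i>0$ and $\sum_ip_i=1$. Let $\Fp$ be the set of staircases
\[
F_\theta(z)\equiv\sum_{i=1}^Np_i\ind_{z\ge\theta_i},\qquad\theta\in\R^N,
\]
with no constraint on the order of the $\theta_i$. The sorting algorithm of \citet{lb} computes the Cramér loss between such staircases once its increments $\pm1/N$ are replaced by the signed weights. A \emph{projection} of $F$ is a minimizer of $\ell_2(F,\cdot)$ over $\Fp$, and $E_p(F)$ denotes the minimum.

Let $X\subset\R$ be a compact set of possible returns with at least two points, and let $\PX$ be the set of distributions supported in $X$. We compare the least numbers of atoms that approximate every $F\in\PX$ within $\eps$ under three rules:
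\begin{itemize}
\item $\Nl(\eps)$: the weights and their order are chosen before $F$, as in QR-DQN;
\item $\Ns(\eps)$: only the weights are chosen before $F$, i.e., we require $\sup_{F\in\PX}E_p(F)\le\eps$;
\item $\Nf(\eps)$: the weights may depend on $F$, as in FQF.
\end{itemize}

\section{ORDERS AND QUANTILE LEVELS}
\label{sec:orders}

An \emph{order} is a permutation $\sigma$ of the weights. Its \emph{levels} are the partial sums $\tau_i=\sum_{j\le i}p_{\sigma(j)}$, $0\le i\le N$, and they form a set $\Lambda_\sigma$. Let $\rho_\sigma(y)$ be the level nearest to $y$, with ties broken upwards. The map $\rho_\sigma$ is nondecreasing. We start from the midpoint rule for a fixed order \citep{xb,qrdqn,lb}, written as a rounding.

\begin{lem}
\label{lem:rounding}
For every weight vector $p$ and every $F$,
\begin{equation}
\label{eq:rounding}
E_p(F)^2=\min_\sigma\int_\R\dist(F(z),\Lambda_\sigma)^2\,dz .
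\end{equation}
For an optimal $\sigma$, the CDF $\rho_\sigma\circ F$ is a projection, and its atoms lie in the support of $F$.
\end{lem}
\begin{proof}
A CDF belongs to $\Fp$ if and only if all its values lie in one of the sets $\Lambda_\sigma$. Among functions with values in $\Lambda_\sigma$, the function $\rho_\sigma\circ F$ is closest to $F$ at every point. It is the staircase with weight $p_{\sigma(i)}$ at $F^{-1}((\tau_{i-1}+\tau_i)/2)$.
\end{proof}

\begin{remark}
\label{rmk:example}
Let $p=(\frac14,\frac34)$, and let $F$ have masses $\frac14,\frac38,\frac38$ at $0,3,5$. With the light atom first, the best Cramér loss is $9/32$ and the best 1-Wasserstein distance is $3/4$. With the heavy atom first, they are $7/32$ and $1$. Hence Theorem 1 of \citet{lb} needs the constraint $\theta_1\le\dots\le\theta_N$ when the weights are unequal. Without it, the Cramér and 1-Wasserstein projections can differ.
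\end{remark}

The next lemma says which levels can be reached. Throughout, $R_j\equiv\sum_{i>j}p_i$ is the mass that follows the $j$-th weight in the list.

\begin{lem}
\label{lem:levels}
Let $p_1,\dots,p_N>0$ have any sum $R_0$. Let $t_1,\dots,t_n>0$ be tolerances whose ratios are integer powers of $2$, and suppose that
\begin{equation}
\label{eq:condition}
p_j\cdot\#\{k:t_k<p_j\}\le R_j\qquad\text{for } j=1,\dots,N .
\end{equation}
Then, for all $c_1,\dots,c_n\in[0,R_0]$, there is an order $\sigma$ with $\dist(c_k,\Lambda_\sigma)\le t_k$ for every $k$.
\end{lem}
\begin{proof}
We use induction on $N$. For $N=0$, all $c_k$ equal the level $0$.

{\bf (Making room)} Call $c_k$ \emph{tight} if $t_k<p_1$, and let $m$ be the number of such indices. By \eqref{eq:condition}, $R_0\ge(m+1)p_1$. The tight points cut $[0,R_0]$ into at most $m+1$ intervals, so one of these has length at least $p_1$. Its left end $x$ is $0$ or a tight point, and $I\equiv(x,x+p_1)$ contains no tight point.

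Discard the points in $I$. Put $c'_k=c_k$ if $c_k\le x$, and $c'_k=c_k-p_1$ if $c_k\ge x+p_1$. These points lie in $[0,R_1]$, and \eqref{eq:condition} holds for their tolerances and $p_2,\dots,p_N$. By induction, some order of $p_2,\dots,p_N$ has a rounding map $\rho$ with $|\rho(c'_k)-c'_k|\le t_k$ for all retained $k$.

{\bf (Insertion)} Insert $p_1$ in this order at the level $u\equiv\rho(x)$. The new levels are the old levels $\lambda\le u$, together with $\lambda+p_1$ for the old levels $\lambda\ge u$. If $c_k\le x$, then $\rho(c'_k)\le u$ is still a level. If $c_k\ge x+p_1$, then $\rho(c'_k)\ge u$, so $\rho(c'_k)+p_1$ is a level. Thus every retained point is within its tolerance.

{\bf (Discarded points)} If $c_k\in I$, then $t_k\ge p_1$. We claim that $|u-x|\le t_k/2$. If $x=0$, then $u=0$. Otherwise $x=c_l$ with $|u-x|\le t_l<p_1\le t_k$, and $t_l<t_k$ forces $t_l\le t_k/2$. Since $c_k$ is within $p_1/2\le t_k/2$ of $x$ or of $x+p_1$, it is within $t_k$ of one of the levels $u$ and $u+p_1$.
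\end{proof}

\begin{remark}
With equal tolerances we recover the construction of \citet{jc}. Take $p_j=\frac1K(1-\frac1K)^{j-1}$ for $j<N$ and $p_N=(1-\frac1K)^{N-1}$. Then \eqref{eq:condition} holds for $K-1$ tolerances equal to $p_N$. Hence, for every $F$ supported in an interval of length $L$ and every $G$ with $K$ atoms,
$E_p(F)\le\ell_2(F,G)+\sqrt L\,(1-1/K)^{N-1}$.
\end{remark}

\section{OPTIMAL NUMBER OF ATOMS}
\label{sec:rates}

The answer depends on $X$ through its packing radii. For $m\ge1$ and $t>0$, let
\[
\Delta_m\equiv\max_{z_0\le\dots\le z_m\in X}\ \min_{1\le i\le m}(z_i-z_{i-1}),\qquad
a_m\equiv\sqrt{\Delta_m/m},\qquad
n(t)\equiv\#\{m:a_m>t\}.
\]
The sequence $a_m$ is nonincreasing and tends to $0$, and $\Delta_1$ is the diameter of $X$. Put $\kappa(0)\equiv0$ and $\kappa(m)\equiv1/\ln(1+1/m)$, so that $m\le\kappa(m)\le m+\frac12$. With $\omega_m\equiv\kappa(m)-\kappa(m-1)>0$ and $\ln_+\equiv\max(\ln,0)$, define
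\begin{equation}
\label{eq:Phi}
\Phi(\eps)\equiv\int_\eps^\infty\kappa(n(t))\,\frac{dt}t=\sum_{m\ge1}\omega_m\ln_+\frac{a_m}{\eps}.
\end{equation}

Fixed levels gain nothing from the structure of $X$. A grid with $N$ steps has a step of height at least $1/N$, and a distribution on $\{\min X,\max X\}$ can take its intermediate value in the middle of that step. The uniform grid attains the resulting bound, so
\begin{equation}
\label{eq:fixed}
\Nl(\eps)=\big\lceil\sqrt{\Delta_1}/(2\eps)\big\rceil .
\end{equation}

For $\Ns$ we need two auxiliary lemmas. A \emph{gap} of $X$ is a bounded component of $\R\setminus X$. Every $F\in\PX$ is constant on each gap. Let $g_1\ge g_2\ge\dots$ be the lengths of the gaps, padded with zeros. Let $L_n\equiv\Delta_1-\sum_{k\le n}g_k$ be the length of the convex hull of $X$ outside the $n$ largest gaps.

\begin{lem}
\label{lem:gaps}
For $k\ge1$ and $n\ge0$, we have $g_k\le\Delta_k$ and $L_n\le(n+1)^2a_{n+1}^2$.
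\end{lem}
\begin{proof}
If $g_k>0$, the left ends of the $k$ largest gaps and $\max X$ are $k+1$ points at mutual distances at least $g_k$. For the second bound, let $\delta>\Delta_{n+1}$ and $x_0=\min X$, and put $x_{i+1}=\min(X\cap[x_i+\delta,\infty))$ as long as this set is nonempty. This gives at most $n+1$ points, and the intervals $[x_i,x_i+\delta)$ cover $X$. The rest of the convex hull lies in at most $n$ gaps. Thus $L_n\le(n+1)\delta$, and we let $\delta\downarrow\Delta_{n+1}$.
\end{proof}

The second lemma is a converse of Lemma~\ref{lem:levels} for the Cramér distance: accurate weights cannot decay too fast.

\begin{lem}
\label{lem:decay}
Let $p_1\ge\dots\ge p_N$ be a weight vector with $E_p(F)\le\eps$ for all $F\in\PX$. Let $b\in(0,\frac14]$, $m\ge1$ and $1\le j\le N$, and assume that $R_{j-1}\le\frac12$ or $m=1$. Then
\[
a_mR_{j-1}>8b^{-3/2}\eps\quad\Longrightarrow\quad p_j\le\frac{1+2b}{m+1}\,R_{j-1}.
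\]
\end{lem}
\begin{proof}
Put $x\equiv R_{j-1}/(m+1)$. Assume the inequality on the left, and suppose that $p_j>(1+2b)x$. Let $c_i\equiv i(1+b)x$ for $0\le i\le m$. The assumption that $R_{j-1}\le\frac12$ or $m=1$ gives $c_m<1$. Take $z_0<\dots<z_m$ in $X$ with spacings at least $\Delta_m$. Let $F$ be the distribution on these points that equals $c_i$ on $[z_{i-1},z_i)$.

Fix any order $\sigma$. Put $u_i\equiv\rho_\sigma(c_i)$ and $e_i\equiv u_i-c_i$, so that $e_0=0$, and let
\[
d_i\equiv e_i-e_{i-1}=(u_i-u_{i-1})-(1+b)x,\qquad 1\le i\le m .
\]
The increments $u_i-u_{i-1}$ are the sums of $m$ disjoint, possibly empty, groups of weights. Call a group \emph{heavy} if it contains one of $p_1,\dots,p_j$, and let $h$ be the number of heavy groups.

A heavy group has $d_i>bx$. If $h\ge bm/4$, it follows that $\sum_id_i^2\ge b^3mx^2/4$. Suppose instead that $h<bm/4$. The other groups have total mass at most $R_j<mx$, so the sum of $-d_i$ over them is at least
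\[
(m-h)(1+b)x-mx\ge(bm-2h)x\ge bmx/2 .
\]
By Cauchy--Schwarz, $\sum_id_i^2\ge b^2mx^2/4$. In both cases, $4\sum_ie_i^2\ge\sum_id_i^2\ge b^3mx^2/4$. As $\sigma$ was arbitrary, \eqref{eq:rounding} gives
\[
E_p(F)^2\ge\Delta_m\frac{b^3mx^2}{16}=\frac{b^3a_m^2R_{j-1}^2}{16}\Big(\frac m{m+1}\Big)^2\ge\frac{b^3a_m^2R_{j-1}^2}{64}>\eps^2,
\]
a contradiction.
\end{proof}

\begin{thm}
\label{thm:main}
For every compact $X\subset\R$ with at least two points, every $\eps>0$ and every $b\in(0,\frac14]$,
\begin{equation}
\label{eq:main}
\frac{1}{1+6b}\,\Phi\big(64\,b^{-3/2}\eps\big)\ \le\ \Ns(\eps)-1\ \le\ \Phi(\eps/8).
\end{equation}
\end{thm}
\begin{proof}
For the upper bound, we construct $N\le1+\Phi(\eps/(2\sqrt e))$ weights with worst-case error at most $\sqrt5\,\eps$. This suffices because $2\sqrt{5e}<8$. Let $n\equiv n(\eps)$. If $n=0$, then $\Delta_1\le\eps^2$ and one atom is enough, so assume $n\ge1$.

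{\bf (Weights)} For $1\le k\le n$, put
\[
t_k\equiv\frac{\eps}{\sqrt{n\Delta_k}},\qquad r_k\equiv k\,t_k=\sqrt{\frac kn}\,\frac{\eps}{a_k}.
\]
Both sequences are nondecreasing, and $r_n=\eps/a_n<1$. Let $\nu(R)\equiv\#\{k\le n:r_k<R\}$. Starting from $R_0=1$, define
\begin{equation}
\label{eq:weights}
p_j\equiv\frac{R_{j-1}}{1+\nu(R_{j-1})},\qquad R_j\equiv R_{j-1}-p_j .
\end{equation}
Each step multiplies the remaining mass by at most $n/(n+1)$. As soon as this mass is at most $r_1$, the next weight takes all of it. The recursion therefore stops with $R_N=0$.

{\bf (Accuracy)} Fix $j$ and let $k=\nu(R_{j-1})$, so that $R_j=kp_j$. If $k<n$, then $R_{j-1}\le r_{k+1}$, hence $p_j\le t_{k+1}\le t_n<1/n$. If $k=n$, then $p_j\le1/(n+1)$. In both cases $p_j<1/n$, and at most $k$ tolerances are smaller than $p_j$. So \eqref{eq:condition} holds, and it still holds after each $t_k$ is rounded up to a power of $2$.

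Given $F\in\PX$, let $c_k$ be its value on the $k$-th largest gap, or $0$ if there is no such gap. Lemma~\ref{lem:levels} gives an order with $\dist(c_k,\Lambda_\sigma)\le2t_k$ for all $k\le n$. Every point of $[0,1]$ is within $1/(2n)$ of $\Lambda_\sigma$. Using \eqref{eq:rounding}, Lemma~\ref{lem:gaps} and $a_{n+1}\le\eps$,
\[
E_p(F)^2\le\sum_{k=1}^n4g_kt_k^2+\frac{L_n}{4n^2}\le4\eps^2+\frac{(n+1)^2}{4n^2}\eps^2\le5\eps^2 .
\]

{\bf (Count)} Let $j<N$ and $k=\nu(R_{j-1})\ge1$. Then $R_{j-1}/R_j=1+1/k\le2$, so $\nu(2R)\ge k$ for $R\in[R_j,R_{j-1}]$. Hence
\[
1=\kappa(k)\ln\frac{R_{j-1}}{R_j}\le\int_{R_j}^{R_{j-1}}\kappa(\nu(2R))\,\frac{dR}R .
\]
We sum over $j<N$ and use $\kappa(\nu(2R))=\sum_{k\le n}\omega_k\ind_{r_k<2R}$ to get
\[
N-1\le\sum_{k=1}^n\omega_k\ln\frac2{r_k}=\sum_{k=1}^n\omega_k\ln\frac{2a_k}\eps+\frac12\sum_{k=1}^n\omega_k\ln\frac nk .
\]
Summation by parts gives
\[
\sum_{k=1}^n\omega_k\ln\frac nk=\sum_{i=1}^{n-1}\kappa(i)\ln\Big(1+\frac1i\Big)=n-1\le\sum_{k=1}^n\omega_k .
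\]
Therefore $N-1\le\sum_{k\le n}\omega_k\ln(2\sqrt e\,a_k/\eps)\le\Phi(\eps/(2\sqrt e))$.

{\bf (Lower bound)} Let $p_1\ge\dots\ge p_N$ have worst-case error at most $\eps$, and put $\delta\equiv8b^{-3/2}\eps$. We must show that $\Phi(8\delta)\le(1+6b)(N-1)$. We may assume $a_1>8\delta$, since otherwise $\Phi(8\delta)=0$. Lemma~\ref{lem:decay} with $m=1$ gives $R_j\ge R_{j-1}/4$ whenever $R_{j-1}>\frac12$. So the first index $j_0$ with $R_{j_0}\le\frac12$ satisfies $R_{j_0}>\frac18$.

For $j_0<j\le N$, let $m=n(\delta/R_{j-1})$. If $m\ge1$, Lemma~\ref{lem:decay} gives $R_j\ge\frac{m-2b}{m+1}R_{j-1}>0$. Since $n(\cdot)$ is nonincreasing,
\[
\int_{\delta/R_{j-1}}^{\delta/R_j}\kappa(n(t))\frac{dt}t\le\kappa(m)\ln\frac{m+1}{m-2b}=1+\kappa(m)\ln\frac m{m-2b}\le1+\frac{3m}2\cdot\frac{4b}m=1+6b .
\]
If $m=0$, the integrand vanishes on $[\delta/R_{j-1},\infty)$. This must be the case for $j=N$, because $R_N=0$. Summing over $j_0<j<N$ gives $\Phi(8\delta)\le\Phi(\delta/R_{j_0})\le(1+6b)(N-1)$.
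\end{proof}

The weights \eqref{eq:weights} use only the packing radii of $X$, and not the positions of its points. The function $\Phi$ also has two intrinsic descriptions. Let $H(\eps)$ be the \emph{metric entropy} of $\PX$, i.e., the natural logarithm of the least number of $L^2$ balls of radius $\eps$ that cover it. Write $f\approx g$ if $f(\eps)\le Cg(\eps/C)$ and $g(\eps)\le Cf(\eps/C)$ for all $\eps>0$, with a constant $C$ that does not depend on $X$.

\begin{cor}
\label{cor:entropy}
We have $\frac12n(6\eps)\le\Nf(\eps)-1\le2n(2\eps)$ and
\begin{equation}
\label{eq:entropy}
\Ns(\eps)-1\ \approx\ \int_\eps^\infty\big(\Nf(t)-1\big)\frac{dt}t\ \approx\ H(\eps).
\end{equation}
If $X$ is infinite and $H(\eps/2)\sim H(\eps)$ as $\eps\to0$, then $\Ns(\eps)\sim H(\eps)$.
\end{cor}
\begin{proof}
Each quantity in \eqref{eq:entropy} is compared with $\int_\eps^\infty n(t)\,dt/t$. The details are in Appendix~\ref{app:proofs}.
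\end{proof}

In particular, $\Nf(\eps)=O(\eps^{-\alpha})$ implies $\Ns(\eps)=O(\eps^{-\alpha})$ for every $\alpha>0$, with no logarithmic loss.

\begin{cor}
\label{cor:examples}
The following hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] If $X$ has $K$ points, then $\Ns(\eps)\sim\ln(1/\eps)/\ln\frac K{K-1}$.
\item[(b)] If $X=X_\gamma\equiv\{0\}\cup\{\gamma^k:k\ge0\}$, then $\Ns(\eps)\sim\ln^2(1/\eps)/\ln(1/\gamma)$ and $\Nf(\eps)=\Theta(\ln(1/\eps))$. The best worst-case error of $N$ fixed weights is therefore $\exp(-(1+o(1))\sqrt{N\ln(1/\gamma)})$.
\item[(c)] If $\Delta_m=\Theta(m^{-1/\beta})$, then $\Ns(\eps)$ and $\Nf(\eps)$ are both $\Theta(\eps^{-2\beta/(1+\beta)})$.
\end{enumerate}
\end{cor}
\begin{proof}
In (a), $n(t)=K-1$ for small $t$. In (b), the points $1,\gamma,\dots,\gamma^m$ give $\Delta_m\ge(1-\gamma)\gamma^{m-1}$. Among any $m+1$ points, two lie in $[0,\gamma^{m-1}]$, so $\Delta_m\le\gamma^{m-1}$. Hence $n(t)\sim2\ln(1/t)/\ln(1/\gamma)$. In both cases, $\Phi(C\eps)$ has the claimed asymptotics for every fixed $C>0$. We let $\eps\to0$ and then $b\to0$ in \eqref{eq:main}. In (c), $n(t)=\Theta(t^{-2\beta/(1+\beta)})$ and $\Phi$ has the same order. The claims on $\Nf$ follow from Corollary~\ref{cor:entropy}.
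\end{proof}

\begin{remark}
The set $X_\gamma$ contains the returns of every \emph{goal-reaching task}, where the only nonzero reward is a $1$ that ends the episode. Rewards in $\{0,1\}$ with $\gamma<\frac12$ give returns in a self-similar Cantor set, which falls under (c) with $\beta=\ln2/\ln(1/\gamma)$. An interval has $\beta=1$, and there all three representations need $\Theta(1/\eps)$ atoms.
\end{remark}

\section{ALGORITHM}
\label{sec:algorithm}

Finding the best order is strongly NP-hard. Indeed, normalize the $3K$ integers of an instance of 3-Partition \citep{gj} into a weight vector, and let $F$ be uniform on $K$ points. Then $E_p(F)=0$ if and only if the instance is solvable. See \citet{vidyasagar} for related reductions.

The Cramér loss also has bad local minima for every weight vector with $N\ge2$. Let $p_1$ be the largest weight, and let $F$ have mass $2p_1/3$ at $0$ and the rest at $1$. Near $\theta=(0,1,\dots,1)$, the values of $F_\theta$ lie in $\{0\}\cup[p_1,1]$, and among these $p_1$ is nearest to $2p_1/3$. So this $\theta$ is a local minimum, with error $p_1/3\ge1/(3N)$.

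The proof of Lemma~\ref{lem:levels} constructs a good order in polynomial time, but it works directly on the levels. We now show that, from a suitable initialization, descent on the locations can find one too.

Fix \emph{sites} $y_1<\dots<y_B$ and a depth $J\ge1$. At each site, place atoms of weights $w_1,\dots,w_J$ and $2w_J$, where
\[
w_l\equiv\frac1{3B}\Big(\frac23\Big)^{l-1}.
\]
Each site has mass $1/B$, and $N=B(J+1)$. Write $D\equiv F_\theta-F$ for the current difference of CDFs. Moving an atom of weight $w$ from $y$ to $x$ changes the Cramér loss by
\[
\int_y^x\big(w^2-2wD(z)\big)dz\quad\text{if }x>y,\qquad\int_x^y\big(w^2+2wD(z)\big)dz\quad\text{if }x<y .
\]
Algorithm~\ref{algo} therefore moves each selected atom in the direction of steeper descent, and stops where the loss ceases to decrease. No atom moves twice.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{target $F$; atoms placed at the sites $y_1,\dots,y_B$}
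\For{$l=1,\dots,J$}{
\For{$i=1,\dots,B$}{
$D\leftarrow F_\theta-F$\;
\eIf{$D(y_i)\ge-D(y_i^-)$}{$x\leftarrow\inf\{z>y_i:D(z)\le w_l/2\}$\;}{$x\leftarrow\sup\{z<y_i:D(z)\ge-w_l/2\}$\;}
move the atom of weight $w_l$ from $y_i$ to $x$\;
}}
\Return $\theta$
\caption{{\bf Coordinate descent, heavy atoms first.} $D(y^-)$ denotes the left limit.}
\label{algo}
\end{algorithm}

\begin{thm}
\label{thm:descent}
Suppose that the support of $F$ contains no site, and at most one point between any two consecutive sites. Then no move of Algorithm~\ref{algo} increases $|D(z)|$ at any $z$, and the output satisfies
\[
|F_\theta(z)-F(z)|\le(2/3)^J\qquad\text{for all }z\in[y_1,y_B].
\]
\end{thm}
\begin{proof}
A move to the right subtracts $w_l$ from $D$ only where $D\ge w_l/2$. A move to the left adds $w_l$ only where $D\le-w_l/2$. This proves the first claim.

The sites cut $\R$ into $B+1$ open \emph{cells}. The \emph{deficit} of a cell is its mass under $F$ minus its mass under $F_\theta$. We show by induction on the moves that
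\begin{enumerate}
\item[(i)] every moved atom lies in a cell, and on the support point of $F$ if that cell is bounded;
\item[(ii)] all deficits are nonnegative.
\end{enumerate}
Consider the move of an atom of weight $w=w_l$ from $y_i$. By (i), this site has mass $3w$, and every other site has mass $2w$ or $3w$. By symmetry, assume that the atom moves to the right. Since $D(y_i)-D(y_i^-)=3w$ and $D(y_i)+D(y_i^-)\ge0$, we have $D(y_i)\ge3w/2$. The function $D$ is right-continuous and vanishes far to the right. Hence the destination $x>y_i$ is finite, $D>w/2$ on $[y_i,x)$, and $D(x)\le w/2$.

Let $y_k$ be the last site strictly before $x$. We claim that
\begin{equation}
\label{eq:reserve}
D(y_k)\ge3w/2 .
\end{equation}
This was shown for $k=i$. For $k>i$, we have $D(y_k)\ge D(y_k^-)+2w\ge5w/2$.

If $k=B$, the atom enters the last cell, whose deficit is $D(y_B)\ge w$. Otherwise $x\in(y_k,y_{k+1}]$. By (i), $D$ is a step function on $[y_k,y_{k+1}]$ that jumps upwards at $y_{k+1}$, and inside the cell it can jump only at the support point of $F$. So $x$ is that point, and the deficit of the cell is $D(y_k)-D(x)\ge w$ by \eqref{eq:reserve}. In both cases the move preserves (i) and (ii).

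At the end, the sites have total mass $(2/3)^J$, so the deficits also sum to $(2/3)^J$. For $z\in[y_1,y_B]$, property (i) shows that $D(z)$ is the mass of some of the sites minus the deficits of some of the cells. Both terms lie in $[0,(2/3)^J]$.
\end{proof}

For example, a regular grid of mesh $h$ serves every target inside $(y_1,y_B)$ whose atoms avoid the grid and are at least $h$ apart. The error decays exponentially in $N$, and the initialization uses neither the positions nor the masses of the atoms.

\begin{cor}
\label{cor:descent}
Let $X$ be finite or $X=X_\gamma$. For all small $\eps$, there is an initialization with at most $6\Ns(\eps)$ atoms from which Algorithm~\ref{algo} reaches Cramér error at most $\eps$ on every $F\in\PX$.
\end{cor}
\begin{proof}
If $X$ has $K$ points, take $B=K+1$ sites that interlace them. Then $D$ stays zero outside $[y_1,y_B]$, and $J\sim\ln(1/\eps)/\ln\frac32$ suffices. By Corollary~\ref{cor:examples}, $N/\Ns(\eps)$ tends to $(K+1)\ln\frac K{K-1}/\ln\frac32<6$.

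For $X_\gamma$, take $y_i=\gamma^{B-i-1/2}$. Then $D$ stays zero outside $[0,y_B]$, and the final loss is at most $\gamma^{B-3/2}+\gamma^{-1/2}(2/3)^{2J}$. So $B\sim2\ln(1/\eps)/\ln(1/\gamma)$ and $J\sim\ln(1/\eps)/\ln\frac32$ suffice, and $N/\Ns(\eps)$ tends to $2/\ln\frac32<5$.
\end{proof}

\section{THE PROJECTED BELLMAN OPERATOR}
\label{sec:bellman}

Projections need not be unique. We call $\eta$ a \emph{projected fixed point} if each $\eta(s,a)$ is some projection of $(\Tpi\eta)(s,a)$ onto $\Fp$. We will see that any inequality among the weights can rule out such a point, however ties are broken. The reason is that the projection can jump between two staircases that cross.

For $c\in\R^m$, let $G_c$ equal $0$ on $(-\infty,0)$, $c_k$ on $[k-1,k)$ for $1\le k\le m$, and $1$ on $[m,\infty)$. Then $\ell_2(G_c,G_u)$ is the Euclidean distance between $c$ and $u$. Let $\Omega\equiv\{c:0<c_1<\dots<c_m<1\}$, and let $\mathcal C\equiv\{u:G_u\in\Fp\}$, which is a finite set. Inequalities between vectors are coordinatewise.

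\begin{lem}
\label{lem:crossing}
If the weights are not all equal, then for some $m$ there is $c\in\Omega$ such that
\begin{enumerate}
\item[(i)] $c$ has exactly two nearest points $u,v$ in $\mathcal C$, and $u-v$ has coordinates of both signs;
\item[(ii)] no coordinate of $c$ is the midpoint of two consecutive levels of any order.
\end{enumerate}
\end{lem}
\begin{proof}
Let $q_1<\dots<q_m$ be all the subset sums of the weights that lie in $(0,1)$. One order provides $N-1$ of them, and exchanging two adjacent unequal weights provides another. Thus $m\ge N$. The distribution $G_q$ has $m+1>N$ atoms, so $q\notin\mathcal C$.

Suppose that no point of $\Omega$ satisfies (i). Call a point \emph{regular} if it lies on no bisecting hyperplane of two points of $\mathcal C$. Take a regular $c\in\Omega$ close to $q$, and let $P\in\mathcal C$ be its nearest point. We show that $P=q$, which is a contradiction.

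Fix $k$. The vector $u^+\equiv(q_k,\dots,q_k,1,\dots,1)$, with $k$ entries equal to $q_k$, is in $\mathcal C$ because $q_k$ is a subset sum. If $c$ is close enough to $q$, then $u^+$ is the unique nearest point of $(c_k,\dots,c_k,1,\dots,1)$. The latter vector is in the closure of $\{c'\in\Omega:c'>c\}$. So there is a nonempty open set of $c'\in\Omega$ with $c'>c$ and unique nearest point $u^+$.

The points equidistant from three points of $\mathcal C$ lie in finitely many affine subspaces of codimension two, none of which contains $c$. By avoiding finitely many hyperplanes, we can choose $c'$ so that the segment $[c,c']$ misses them all. Along this segment the nearest point changes finitely many times. At a change from $u$ to $v$, these are the only nearest points, and $\langle v-u,c'-c\rangle>0$. By our supposition $v-u$ does not have both signs, so $v\ge u$. Hence $P\le u^+$.

The same argument with $c'<c$ and $u^-\equiv(0,\dots,0,q_k,\dots,q_k)$, which has $k-1$ zeros, gives $P\ge u^-$. Therefore $P_k=q_k$ for every $k$, as claimed.

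So some $c\in\Omega$ satisfies (i). Since $u-v$ has at least two nonzero coordinates, no coordinate is constant on the bisector of $u$ and $v$. A small generic move of $c$ in this bisector preserves (i) and gives (ii).
\end{proof}

\begin{thm}
\label{thm:fixed}
Fix a weight vector $p$ and $\gamma\in(0,1)$. A projected fixed point exists for every finite MDP with discount $\gamma$ and every policy if and only if $p_1=\dots=p_N$.
\end{thm}
\begin{proof}
With equal weights, the midpoint quantiles give a projection by Lemma~\ref{lem:rounding}. Composed with $\Tpi$, this projection is a $\gamma$-contraction in the maximal $\infty$-Wasserstein metric \citep[Proposition 2]{qrdqn}, so a fixed point exists.

Assume now that the weights are unequal. With $c,u,v$ from Lemma~\ref{lem:crossing}, put $G\equiv G_c$, $U\equiv G_u$, $V\equiv G_v$ and $W\equiv U-V$. In this proof $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\R)$.

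{\bf (Projections near $G$)} By property (ii), there is $\delta>0$ with the following property. If $\|F-G\|_\infty<\delta$, then $F(z)$ and $G(z)$ have the same unique nearest level, for every $z$ and every order. Every projection of such an $F$ then has the form $\rho_\sigma\circ G$, and so it equals $G_w$ for some $w\in\mathcal C$. Decreasing $\delta$ and using property (i), if also $\ell_2(F,G)<\delta$, then every projection of $F$ is $U$ or $V$. Since $G$ is equidistant from them,
\begin{equation}
\label{eq:preference}
\ell_2^2(F,V)-\ell_2^2(F,U)=2\langle F-G,W\rangle .
\end{equation}

{\bf (Negative feedback)} For an integer $k\ge1$ and $r\in\R$, write $f^\sharp(z)\equiv f((z-r)/\gamma^k)$. We can choose $k$ and $r$ so that
\begin{equation}
\label{eq:feedback}
\langle W^\sharp,W\rangle<0 .
\end{equation}
If $\int W\ne0$, take $\gamma^km\le1$. Let $[r,r+1)$ be an interval on which $W$ is constant, with sign opposite to that of $\int W$. It exists by property (i), and $\langle W^\sharp,W\rangle=\gamma^kW(r)\int W<0$. If $\int W=0$, take $k=1$. The function $r\mapsto\langle W^\sharp,W\rangle$ is continuous and has integral $\gamma(\int W)^2=0$. It is nonzero when the convex hulls of the two supports overlap in a short enough interval. Hence it is negative somewhere.

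{\bf (The MDP)} There is one action, and the nonterminal states are $s_0,\dots,s_{k-1}$, with $s_k\equiv s_0$. From $s_i$ with $1\le i<k$, the process moves to $s_{i+1}$ with reward $0$. From $s_0$, it moves to $s_1$ with reward $r$ with probability $\alpha$. Otherwise it terminates with a reward drawn from $G+\lambda W$, where $\lambda$ is defined by
\[
(1-\alpha)\lambda\langle W,W\rangle=\alpha\big\langle G-\tfrac12(U^\sharp+V^\sharp),W\big\rangle .
\]
As $\lambda=O(\alpha)$ and $\Omega$ is open, $G+\lambda W$ is a CDF for small $\alpha>0$.

Suppose that there is a projected fixed point, and let $A\in\Fp$ be its CDF at $s_0$. The family $\Fp$ is invariant under scaling, so the projections at $s_1,\dots,s_{k-1}$ are exact. Hence $A$ is a projection of
\[
F_A\equiv(1-\alpha)(G+\lambda W)+\alpha A^\sharp .
\]
We have $\|F_A-G\|_\infty=O(\alpha)$ uniformly in $A$. For small $\alpha$, it follows that $A$ is one of the finitely many $G_w$. Then $\ell_2(F_A,G)=O(\alpha)$ as well, and for small $\alpha$ we get $A\in\{U,V\}$. But the choice of $\lambda$ and \eqref{eq:feedback} give
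\[
\langle F_U-G,W\rangle=\tfrac\alpha2\langle W^\sharp,W\rangle<0,\qquad\langle F_V-G,W\rangle=-\tfrac\alpha2\langle W^\sharp,W\rangle>0 .
\]
By \eqref{eq:preference}, the only projection of $F_U$ is $V$, and the only projection of $F_V$ is $U$. This is a contradiction.
\end{proof}

So the contraction guarantee of \citet{lb} extends to no unequal weight vector once the order is free. The accuracy of the iterates does not depend on that guarantee, as the usual error propagation argument shows.

\begin{prop}
\label{prop:iterates}
Suppose that $\eta_0$ is supported in $X$ and that $\Tpi$ maps collections supported in $X$ to collections supported in $X$. Let $p$ satisfy $E_p(F)\le\eps$ for all $F\in\PX$. Let $\eta_{k+1}$ be obtained from $\Tpi\eta_k$ by the projection of Lemma~\ref{lem:rounding}. Then
\[
\bar\ell_2(\eta_k,\eta_\pi)\le\gamma^{k/2}\,\bar\ell_2(\eta_0,\eta_\pi)+\frac{\eps}{1-\sqrt\gamma}.
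\]
\end{prop}
\begin{proof}
By Lemma~\ref{lem:rounding}, all iterates are supported in $X$. The triangle inequality and \eqref{eq:contraction} give $\bar\ell_2(\eta_{k+1},\eta_\pi)\le\eps+\sqrt\gamma\,\bar\ell_2(\eta_k,\eta_\pi)$, and we iterate.
\end{proof}

The same proof applies to any rounding $\rho_\sigma\circ F$ with error at most $\eps$, such as the one constructed in Theorem~\ref{thm:main}. Thus, for fixed $\gamma$, a single vector of $N$ weights evaluates every policy in every goal-reaching task with limiting error at most $\exp(-(1-o(1))\sqrt{N\ln(1/\gamma)})$.

\section{DISCUSSION}
\label{sec:discussion}

With unequal weights, the order of the atoms is a second parameter of the representation. The QR loss fixes it and the Cramér loss leaves it free. Theorem~\ref{thm:main} measures this freedom for every compact set of returns. Sorting recovers the polynomial minimax rates of learned quantile levels, and by \eqref{eq:entropy} it never needs more than a logarithmic factor more atoms, up to a constant rescaling of the error. The price is the loss of a guaranteed projected fixed point.

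These results have limits. The gain comes from gaps in the set of returns, and it disappears when this set is an interval. The asymptotics for goal-reaching tasks hold at fixed $\gamma$ and are not uniform as $\gamma\to1$. Our descent guarantee concerns exact coordinate steps on one target distribution, and it does not cover Cantor supports. We have not analyzed simultaneous stochastic gradient steps through a shared network, and we report no experiments. Whether such training finds good orders from an initialization like that of Section~\ref{sec:algorithm} is the main open question.

\begin{thebibliography}{99}
\small

\bibitem[Bellemare et~al.(2017)]{c51}
M.~G. Bellemare, W.~Dabney, and R.~Munos.
A distributional perspective on reinforcement learning. In \emph{ICML}, 2017.

\bibitem[Colasanto et~al.(2026)]{colasanto}
F.~Colasanto, M.~Focardi, M.~Fornasier, and F.~Mattesini.
Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497, 2026.

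\bibitem[Dabney et~al.(2018)]{qrdqn}
W.~Dabney, M.~Rowland, M.~G. Bellemare, and R.~Munos.
Distributional reinforcement learning with quantile regression. In \emph{AAAI}, 2018.

\bibitem[Ehler et~al.(2018)]{ehler}
M.~Ehler, U.~Etayo, B.~Gariboldi, G.~Gigante, and T.~Peter.
Asymptotically optimal cubature formulas on manifolds for prefixed weights. arXiv:1810.01106, 2018.

\bibitem[Garey and Johnson(1979)]{gj}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}. Freeman, 1979.

\bibitem[Jones and Carlsson(2019)]{jc}
B.~Jones and J.~G. Carlsson.
Minimum size generating partitions and their application to demand fulfillment optimization problems. arXiv:1909.09363, 2019.

\bibitem[Lh\'eritier and Bondoux(2022)]{lb}
A.~Lh\'eritier and N.~Bondoux.
A Cram\'er distance perspective on quantile regression based distributional reinforcement learning. In \emph{AISTATS}, 2022. arXiv:2110.00535.

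\bibitem[Li(2021)]{li}
C.~T. Li.
Efficient approximate minimum entropy coupling of multiple probability distributions. \emph{IEEE Transactions on Information Theory}, 67(8), 2021.

\bibitem[Mityagin(1961)]{mityagin}
B.~S. Mityagin.
Approximate dimension and bases in nuclear spaces. \emph{Russian Mathematical Surveys}, 16(4), 1961.

\bibitem[Rowland et~al.(2018)]{rowland}
M.~Rowland, M.~G. Bellemare, W.~Dabney, R.~Munos, and Y.~W. Teh.
An analysis of categorical distributional reinforcement learning. In \emph{AISTATS}, 2018.

\bibitem[van~der Vaart and Wellner(1996)]{vw}
A.~W. van~der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Vidyasagar(2012)]{vidyasagar}
M.~Vidyasagar.
A metric between probability distributions on finite sets of different cardinalities and applications to order reduction. \emph{IEEE Transactions on Automatic Control}, 57(10), 2012.

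\bibitem[Xu and Berger(2019)]{xb}
C.~Xu and A.~Berger.
Best finite constrained approximations of one-dimensional probabilities. \emph{Journal of Approximation Theory}, 244, 2019. arXiv:1704.07871.

\bibitem[Yang et~al.(2019)]{fqf}
D.~Yang, L.~Zhao, Z.~Lin, T.~Qin, J.~Bian, and T.-Y. Liu.
Fully parameterized quantile function for distributional reinforcement learning. In \emph{NeurIPS}, 2019.

\end{thebibliography}

\appendix

\section{ADDITIONAL PROOFS}
\label{app:proofs}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Let
\[
\Phi_0(\eps)\equiv\int_\eps^\infty n(t)\frac{dt}t=\sum_{m\ge1}\ln_+\frac{a_m}\eps .
\]
This has the form of the classical entropy estimate for ellipsoids \citep{mityagin}. Since $m\le\kappa(m)\le\frac32m$, we have $\Phi_0\le\Phi\le\frac32\Phi_0$. Theorem~\ref{thm:main} with $b=\frac14$ gives $\Ns-1\approx\Phi_0$.

{\bf (Free weights)} Let $n=n(2\eps)$ and $F\in\PX$. Use as levels the multiples of $1/(n+1)$ and the values of $F$ on the $n$ largest gaps. Rounding $F$ to these levels takes at most $2n+1$ atoms. By Lemma~\ref{lem:gaps}, the loss is at most $L_n/(4(n+1)^2)\le a_{n+1}^2/4\le\eps^2$.

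Conversely, let $m=n(6\eps)$, and assume $m\ge1$. Let $F$ be uniform on $m+1$ points of $X$ with spacings at least $\Delta_m$. A staircase with at most $m/2+1$ atoms takes at most $m/2$ values in $(0,1)$. So at least $m/2$ of the numbers $i/(m+1)$, $1\le i\le m$, are at distance at least $1/(2(m+1))$ from all its values. Its loss is at least
\[
\frac{m\Delta_m}{8(m+1)^2}\ge\frac{a_m^2}{32}>\eps^2 .
\]
This proves the bounds on $\Nf$. Integrating them shows that the integral in \eqref{eq:entropy} lies between $\frac12\Phi_0(6\eps)$ and $2\Phi_0(2\eps)$.

{\bf (Lower bound on $H$)} Let $n=n(9\eps)$, and assume $n\ge1$. We select $n+1$ points of $X$, starting with $\min X$ and $\max X$. Suppose that $k$ points have been selected, with $2\le k\le n$. Among $k+1$ points of $X$ with spacings at least $\Delta_k$, one is at distance at least $\Delta_k/2$ from all the selected points, and we add it. It splits a spacing into two parts $h',h''\ge\Delta_k/2$. This multiplies the product of the spacings by $h'h''/(h'+h'')\ge\Delta_k/4$. The final spacings therefore satisfy $\prod_{k\le n}h_k\ge4^{-n}\prod_{k\le n}\Delta_k$.

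The distributions on the selected points form an $n$-dimensional Euclidean simplex of volume
\[
\frac1{n!}\prod_{k\le n}\sqrt{h_k}\ \ge\ \frac1{\sqrt{n!}}\prod_{k\le n}\frac{a_k}2 .
\]
A ball of radius $\eps$ meets its affine hull in a set of volume at most $(2\pi e/n)^{n/2}\eps^n\le(\sqrt{2\pi e}\,\eps)^n/\sqrt{n!}$. Since $2\sqrt{2\pi e}<9$, comparing volumes gives $H(\eps)\ge\Phi_0(9\eps)$. This is also true when $n=0$.

{\bf (Upper bound on $H$)} We use the following consequence of \citet[Theorem 2.7.5]{vw}. There is an absolute constant $C_0$ such that, for every probability measure $Q$ and every $\delta>0$, the nondecreasing functions $\R\to[0,1]$ can be covered by $e^{C_0/\delta}$ balls of radius $\delta$ in $L^2(Q)$.

Let $n=n(\eps)$. If $n=0$, one ball of radius $\eps$ covers $\PX$, so assume $n\ge1$. Outside the $n$ largest gaps, the convex hull of $X$ has length $L_n\le(n+1)^2\eps^2$. The restrictions of the CDFs to this set can thus be covered by $e^{C_0(n+1)}$ balls of radius $\eps$.

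For the values on the gaps, first record which of $n$ equal subintervals of $[0,1]$ contains each of them. By monotonicity there are at most $4^n$ possibilities. Then specify the value on the $k$-th largest gap to accuracy $t_k=\eps/\sqrt{n\Delta_k}$. This takes at most $\lceil1/(nt_k)\rceil\le2a_k/\eps$ choices, and the total squared error on the gaps is at most $\sum_kg_kt_k^2\le\eps^2$. Hence, for an absolute constant $C_1$,
\[
H(\sqrt2\,\eps)\le C_1n+\Phi_0(\eps)\le\Phi_0(e^{-C_1}\eps).
\]
We have shown that $\Phi_0(9\eps)\le H(\eps)\le\Phi_0(\eps/C)$ for an absolute constant $C$. This completes the proof of \eqref{eq:entropy}.

{\bf (Sharp constant)} If $H(\eps/2)\sim H(\eps)$, the last two inequalities and monotonicity give $\Phi_0(\lambda\eps)\sim H(\eps)$ for every fixed $\lambda>0$. If $X$ is infinite, then $n(t)\to\infty$ as $t\to0$, so
\[
0\le\Phi(\eps)-\Phi_0(\eps)\le\tfrac12\ln_+(a_1/\eps)=o(\Phi_0(\eps)).
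\]
Letting $\eps\to0$ and then $b\to0$ in \eqref{eq:main} gives $\Ns(\eps)\sim H(\eps)$.
\end{proof}

\end{document}
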